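# Learning a Shared Classifier without Learning Any Task's Representation: An Exact Theory for Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

In task-specific representation learning (TSRL), each task has its own representation and all tasks share one classifier. We determine what can be learned about that classifier when no task has enough data to learn its representation. We assume standard Gaussian inputs in dimension $D$, orthonormal linear representations of fixed rank, a fixed number of labels, and a classifier with Lipschitz log-probabilities. Each task has $n\le D^{1-\delta}$ examples, and the number of tasks $U$ tends to infinity at most polynomially in $D$. We prove that the data are asymptotically equivalent, in Le Cam's sense, to a finite list of Gaussian measurements with explicit covariance. Each small connected multigraph, with $v$ vertices and $e$ edges, measures one invariant of the classifier with variance of order $D^e/(Un^v)$. This gives the number of tasks needed to distinguish any two classifiers, and minimax rates for estimating one. The main step is an asymptotically exact formula for the divergence between the data distributions of two classifiers, proved by a rigorous replica calculation to all orders in $1/D$.

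## Introduction and Related Work

Named entity disambiguation can be viewed as multitask learning with one task per mention string. For this problem, (Kar et al. 2018) reversed the usual architecture: task $u$ predicts with $f\circ h_u$, where the representation $h_u$ is private and the classifier $f$ is shared. Following (Maurer, Pontil, and Romera-Paredes 2016), they bound the excess risk by a classifier cost plus a representation cost. Adding tasks does not reduce the second cost. For isotropic inputs of dimension $D$, with $n$ examples per task, it has order $\sqrt{D/n}$.

Their data have millions of features and about six thousand examples per mention. This raises a question that the bound leaves open. If no task can learn its own representation, what can the tasks jointly learn about the classifier, and how many tasks does it take?

Work on small tasks has mostly treated shared representations (Aliakbarpour et al. 2024; Cai, Chakraborty, and Kpotufe 2026). There the high-dimensional parameter is common to the tasks. In TSRL it is a new nuisance parameter for every task, as in (Neyman and Scott 1948) and in the transformation model of (Ben-David and Schuller 2003). For a single regression problem, (Kong and Valiant 2018) and (Chen, Liu, and Mukherjee 2024) use U-statistics to estimate signal strength without estimating the regression vector. Our statistics extend theirs. (Damian et al. 2024; Damian, Lee, and Bruna 2025) use the Hermite tensors that appear below to study the computational cost of recovering the representation.

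The difficult part of our question is the lower bound. In orbit recovery, divergences have been expanded in invariants of the signal when each observation is close to pure noise (Bandeira, Niles-Weed, and Rigollet 2020; Bandeira et al. 2023). A task with $n\gg\sqrt D$ examples is typically far from pure noise, so we must compare two planted models directly. For planted graphs and matrices, such comparisons have been made for low-degree polynomial tests (Rush et al. 2023; Skeja et al. 2026). (Wee and Mao 2025) treat all tests by a cluster expansion, for a planted matching against an unplanted null. We need all tests and two planted models. Since errors accumulate over tasks, we also need accuracy beyond any given power of $1/D$.

**Our contributions:** We answer the question for Gaussian inputs, orthonormal representations of fixed rank, and log-Lipschitz classifiers with a fixed number of labels.

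- We compute the symmetrized Kullback–Leibler divergence between the data distributions of any two classifiers, including its leading constant, when $n\le D^{1-\delta}$. The additive error is below any prescribed power of $1/D$ (Theorem 4).
- When also $U\to\infty$ at most polynomially in $D$, the whole nonparametric problem is asymptotically equivalent to a finite Gaussian model indexed by graphs (Theorem 5). Thus statistics computable in polynomial time retain all the information.
- We derive optimal task counts and minimax rates. For a generic ReLU network, in a range of sizes that includes those of (Kar et al. 2018), the local minimax error is $D/n$ times the usual $1/\sqrt{nU}$, capped at a constant, for $n\ge3$.

The proofs combine the cavity method (Talagrand 2011) with Schwinger–Dyson recursions of the kind used for matrix integrals (Guionnet and Novak 2015).

## Methods

### Problem definition and notation

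There are $U$ tasks, each with $n$ examples and labels in $[E]$. A **frame** is a $D\times R$ matrix with orthonormal columns. Task $u$ has an unknown frame $W_u$ and representation $h_u(x)=W_u^\top x$. Examples are independent, with
$$x\sim N(0,I_D),\qquad y\sim f(\cdot\mid W_u^\top x).$$

The **classifier** $f$ lies in the class $\mathcal F$ of conditional distributions for which $z\mapsto\log f(y|z)$ is $L$-Lipschitz and $f(y|0)\ge e^{-L}$, for every $y$. Any softmax of Lipschitz scores qualifies for some $L$. The label frequencies $p_f(y)=\mathbb E f(y|z)$, where $z\sim N(0,I_R)$, are bounded away from zero on $\mathcal F$.

Let $P_f$ be the law of one task's data when its frame is uniformly random (Haar), and let $\mathbb P_f=P_f^{\otimes U}$. A learner can turn any fixed frames into Haar frames by rotating each task's inputs at random. Minimax problems about $f$ are therefore the same for worst-case frames and for Haar frames.

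Constants $c,C$ and $O(\cdot)$ may depend on $R,E,L$ and on fixed orders such as $k$ below. Unless stated otherwise, they do not depend on $n,D,U$ or the classifiers. We take $D$ larger than such a constant, and $1\le n\le D$. We write $(n)_v=n(n-1)\cdots(n-v+1)$.

### Diagrams

Define Hermite tensors by $e^{\langle t,x\rangle-|t|^2/2}=\sum_j\langle H_j(x),t^{\otimes j}\rangle/j!$. For a bounded function $\phi(y|z)$, put
$$\Lambda_j^\phi(y)=\mathbb E[\phi(y|z)H_j(z)]\in(\mathbb R^R)^{\otimes j}.$$

A **diagram** $G$ is a finite connected multigraph, loops allowed, with a label $c_a\in[E]$ at each vertex $a$. We identify isomorphic diagrams. Write $v(G)$ and $e(G)$ for the numbers of vertices and edges, and $d_a$ for the degrees. Let $|\mathrm{Aut}\,G|$ count the label-preserving automorphisms, acting on vertices and half-edges.

Place $\Lambda^\phi_{d_a}(c_a)$ at each vertex and contract along the edges. The resulting number is the **invariant** $Z_G(\phi)$. For a disconnected graph we multiply over components. These are the classical orthogonal invariants (Weyl 1939); see (Kunisky, Moore, and Wein 2024) for their use in inference. The edgeless diagrams give the frequencies $p_f(y)$. Put
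$$p_G(f)=\prod_a p_f(c_a),\qquad N_G=\frac{(n)_{v(G)}}{D^{e(G)}}.$$
We will see that $N_G$ is the effective sample size that one task provides for $Z_G$.

Let $\mathcal D_k$ be the set of diagrams with at most $k$ edges and at most $n$ vertices. We omit the edgeless diagram labelled $E$, whose invariant is redundant. Define a matrix $\Sigma_f$ indexed by $\mathcal D_k$ as follows. Its block on the edgeless diagrams is $\mathrm{diag}(p_f)-p_fp_f^\top$. Its other diagonal entries are $|\mathrm{Aut}\,G|\,p_G(f)$, and all remaining entries are zero. Its eigenvalues lie in $[c,C]$.

### Diagram statistics

Given $v=v(G)$ examples, place $\mathbf 1\{y_a=c_a\}H_{d_a}(x_a)$ at vertex $a$ and contract along the edges in $\mathbb R^D$. Call this kernel $K_G$. Let $T_G$ be its average over all ordered $v$-tuples of distinct examples of one task. For fixed $G$, it is computable in polynomial time.

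**Claim 1.** *For every $f\in\mathcal F$ and every frame, the vector $\big(\sqrt{N_G}\,(T_G-Z_G(f))\big)_{G\in\mathcal D_k}$ has mean zero, bounded fourth moments, and covariance $\Sigma_f+O(\sqrt{n/D})$.*

*Proof.* We have $\mathbb E[\mathbf 1\{y=c\}H_j(x)]=W^{\otimes j}\Lambda^f_j(c)$ and $W^\top W=I$. Hence $\mathbb ET_G=Z_G(f)$.

Let $G$ have $v$ vertices and $e$ edges. For a vertex set $B$ spanning $e(B)$ edges, integrate out the examples outside $B$. What remains is a product of indicators times $\langle A,\bigotimes_{a\in B}H_{d_a}(x_a)\rangle$, with $\|A\|^2\le CD^{e(B)}$. By Gaussian hypercontractivity, its $L^4$ norm is $O(D^{e(B)/2})$. The same bound follows for the Hoeffding component of $K_G$ indexed by $B$.

By Burkholder's inequality, applied in each index, averaging this component over tuples multiplies the bound by $O(n^{-|B|/2})$. Connectedness gives $e(B)\le e-(v-|B|)$ for $B\neq\emptyset$. So the component contributes
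$$O\big(N_G^{-1/2}(n/D)^{(v-|B|)/2}\big)$$
in $L^4$. This proves the moment bound. It also shows that only the full vertex set matters for the covariance.

For $e\ge1$, let $K_G^\perp$ be the kernel with $I-WW^\top$ inserted on every edge. Then $\|K_G-K_G^\perp\|_2=O(D^{(e-1)/2})$. Since $(I-WW^\top)x$ is independent of $y$, the kernel $K_G^\perp$ has mean zero in each example separately, and it is orthogonal to all functions of the labels.

Two such kernels are orthogonal unless they use the same examples with the same labels and degrees. In that case their inner product is $p_G(f)\sum_\pi(D-R)^{\mathrm{cyc}(\pi)}$. Here $\pi$ matches the two sets of half-edges at each example, and $\mathrm{cyc}(\pi)$ counts the closed cycles formed. This count is at most $e$, with equality exactly when $\pi$ is an isomorphism. Summing over tuples gives the stated covariance. The edgeless block is the multinomial covariance. □

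We pool the tasks by setting
$$S=\Big(\sqrt{N_G/U}\sum_{u=1}^U T_{G,u}\Big)_{G\in\mathcal D_k},\qquad \mu(f)=\Big(\sqrt{UN_G}\,Z_G(f)\Big)_{G\in\mathcal D_k}.$$
For $\mathcal F'\subseteq\mathcal F$, the **diagram estimator** is any $\hat f\in\mathcal F'$ that minimizes $|S-\mu(\hat f)|$ to within 1. It never estimates a frame.

## Analysis

We now show that $S$ asymptotically loses no information. Fix $f,g\in\mathcal F$ and write $\tilde g(y|z)=g(y|z)/p_g(y)$. For one task, define
$$\ell_i(W)=\tilde g(y_i|W^\top x_i),\qquad \mathcal L_n=\int\prod_{i\le n}\ell_i(W)\,dW,\qquad \Phi_n(f,g)=\mathbb E_{P_f}\log\mathcal L_n .$$
Thus the data come from $f$ and the likelihood is computed with $g$. The next two lemmas are proved in the appendix. The first gives an expansion that is uniform in $n$.

**Lemma 2.** *There are numbers $\gamma_{v,e}(f,g)$, independent of $n$ and $D$, such that for every fixed $k$,*
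$$\Phi_n(f,g)=\sum_{e=1}^k\sum_{v=1}^{e+1}\gamma_{v,e}(f,g)\binom nv D^{-e}+O\big(n(n/D)^{k+1}\big).$$
*Moreover, $\Phi_n-\Phi_{n-1}=O(n/D)$.*

The second identifies the invariants on which each coefficient depends. Put
$$\mathcal D(v,e)=\{G:\ v(G)\le v,\ \ e(G)+v-v(G)\le e\}.$$
Every connected subgraph of a connected graph with $v$ vertices and at most $e$ edges satisfies these inequalities. Let $Z(\phi)$ list the invariants of the diagrams in $\mathcal D(v,e)$. Let $Z^<(\phi)$ be the sublist with $e(G)<e$.

**Lemma 3.** *For $e\ge1$ and $1\le v\le e+1$, there are polynomials $\Pi_1,\Pi_2$, independent of $f$ and $g$, such that*
$$\gamma_{v,e}(f,g)=v!\sum_{\substack{v(G)=v\\ e(G)=e}}\frac{Z_G(f)Z_G(\tilde g)}{|\mathrm{Aut}\,G|}+\Pi_1\big(Z^<(f),Z(\tilde g)\big)+\Pi_2\big(Z(f),Z^<(\tilde g)\big).$$

Together they give the divergence formula. Let $J(f,g)=\mathrm{KL}(P_f\|P_g)+\mathrm{KL}(P_g\|P_f)$ and $\Delta_G=Z_G(f)-Z_G(g)$. Define
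$$\rho^2=n\sum_y\big(p_f(y)-p_g(y)\big)\log\frac{p_f(y)}{p_g(y)}+\sum_{G:\,1\le e(G)\le k}\frac{N_G\,\Delta_G^2}{|\mathrm{Aut}\,G|\,p_G(f)}.\tag{1}$$
Note that $U\rho^2\asymp|\mu(f)-\mu(g)|^2$.

**Theorem 4.** *For every fixed $k$, uniformly over $f,g\in\mathcal F$ and $1\le n\le D$,*
$$J(f,g)=\big(1+O(\sqrt{n/D})\big)\rho^2+O\big(n(n/D)^{k+1}\big).$$

*Proof.* Write $\Box F=F(f,f)-F(f,g)-F(g,f)+F(g,g)$. Under $P_g$, the probability of the labels given the inputs is $\mathcal L_n\prod_ip_g(y_i)$. So $J$ equals the first term of (1) plus $\Box\Phi_n$.

Fix $(v,e)$ with $v\le n$. Let $\Delta=|Z(f)-Z(g)|$ and $\Delta_<=|Z^<(f)-Z^<(g)|$. The list $Z^<$ contains the label frequencies, and $Z_G(\tilde g)=Z_G(g)/p_G(g)$. Therefore
$$Z_G(\tilde f)-Z_G(\tilde g)=\Delta_G/p_G(f)+O(\Delta_<).$$
The invariants in these lists are bounded. Applying $\Box$ to the terms $\Pi_1,\Pi_2$ of Lemma 3 thus gives $O(\Delta\Delta_<)$, and
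$$\Box\gamma_{v,e}=v!\sum_{v(G)=v,\ e(G)=e}\frac{\Delta_G^2}{|\mathrm{Aut}\,G|\,p_G(f)}+O(\Delta\Delta_<).$$

For $G\in\mathcal D(v,e)$ we have $\binom nvD^{-e}\le N_G(n/D)^{e-e(G)}$. Hence $\binom nvD^{-e}\Delta^2\le C\rho^2$ and $\binom nvD^{-e}\Delta_<^2\le C(n/D)\rho^2$. Substituting in Lemma 2 proves the theorem. □

Two sequences of statistical models with the same parameter set are **asymptotically equivalent** if each can be simulated from the other, without knowledge of the parameter, with total variation error tending to zero uniformly in the parameter (Le Cam 1986). They then have the same limiting risks in every decision problem with bounded loss. Our main result follows.

**Theorem 5.** *Fix $R,E,L$, $\delta\in(0,1)$ and $A>0$, and let $k=\lceil(A+1)/\delta\rceil$. Let $D\to\infty$ with $1\le n\le D^{1-\delta}$, $U\to\infty$ and $U\le D^A$. Then $\{\mathbb P_f:f\in\mathcal F\}$ is asymptotically equivalent to observing*
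$$Y\sim N(\mu(f),\Sigma_f).$$
*After rescaling, $Y$ consists of a Gaussian measurement of the label frequencies and, for each $G\in\mathcal D_k$ with an edge, an independent measurement*
$$Z_G(f)+\sqrt{\frac{|\mathrm{Aut}\,G|\;p_G(f)\;D^{e(G)}}{U\,(n)_{v(G)}}}\ \xi_G,\qquad \xi_G\sim N(0,1).$$

*Proof.* Passing to subsequences, we may assume that $\mathcal D_k$ does not change with $D$. By the choice of $k$, $Un(n/D)^{k+1}\to0$.

*From the data to $Y$.* By Claim 1 and Lyapunov's central limit theorem, $S-\mu(f)$ is asymptotically $N(0,\Sigma_f)$, uniformly in $f$. Let $S_\epsilon=S+\epsilon\xi$, where $\xi$ is an independent standard Gaussian vector. Smoothing turns weak convergence into convergence in total variation. So the law of $S_\epsilon$ is within $C\epsilon+o(1)$ of the law of $Y$.

*Local sufficiency.* Take sequences $f,g$ with $|\mu(f)-\mu(g)|\le M$. Then $p_f-p_g\to0$. Along a subsequence, $\mu(f)-\mu(g)\to b$ and $\Sigma_f,\Sigma_g\to\Sigma$. Theorem 4 gives
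$$UJ(f,g)\to s^2:=b^\top\Sigma^{-1}b.$$
Apply data processing to $S$, together with lower semicontinuity of KL. Each of $\mathrm{KL}(\mathbb P_f\|\mathbb P_g)$ and $\mathrm{KL}(\mathbb P_g\|\mathbb P_f)$ then has lower limit at least $s^2/2$. Their sum tends to $s^2$, so each tends to $s^2/2$.

Include $\xi$ in the sample space. Let $\tau$ be $b^\top\Sigma^{-1}(S_\epsilon-\mu(g))$ clipped to $[-B,B]$, and let $\mathbb P'\propto e^\tau\mathbb P_g$. Then
$$\mathrm{KL}(\mathbb P_f\|\mathbb P')=\mathrm{KL}(\mathbb P_f\|\mathbb P_g)-\mathbb E_f\tau+\log\mathbb E_ge^\tau .$$
As $D\to\infty$ and then $B\to\infty$, the right side tends to
$$\tfrac12s^2-s^2+\tfrac12\big(s^2+\epsilon^2|\Sigma^{-1}b|^2\big)\le C\epsilon^2M^2.$$
The laws $\mathbb P'$ and $\mathbb P_g$ agree conditionally on $S_\epsilon$. The chain rule and Pinsker's inequality give, uniformly over such pairs,
$$\mathbb E_f\,\mathrm{TV}\big(\mathbb P_f(\cdot|S_\epsilon),\mathbb P_g(\cdot|S_\epsilon)\big)\le C\epsilon M+o(1).\tag{2}$$

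*From $Y$ to the data.* Choose a maximal subset of $\mathcal F$ whose images under $\mu$ are 1-separated. Given $Y$, let $g(Y)$ be a member whose image is nearest to $Y$. Output data drawn from $\mathbb P_{g(Y)}(\cdot\mid S_\epsilon=Y)$.

First feed this rule $S_\epsilon$, drawn under $\mathbb P_f$. With probability at least $1-C/M^2$, the chosen $g$ has $|\mu(g)-\mu(f)|\le M$. At most $(2M+1)^{|\mathcal D_k|}$ members have this property. Summing (2) over them, the output law is within
$$C/M^2+C\epsilon M(2M+1)^{|\mathcal D_k|}+o(1)$$
of $\mathbb P_f$. Feeding the rule $Y$ instead adds $C\epsilon+o(1)$. Let $D\to\infty$, then $\epsilon\to0$, then $M\to\infty$. □

If $G$ has $\beta=e-v+1$ independent cycles, its measurement has variance of order $(D/n)^vD^{\beta-1}/U$. Each vertex therefore costs a factor $D/n$ in the number of tasks, and each cycle costs a factor $D$. In particular, a diagram with a cycle becomes informative only when unboundedly many tasks are pooled.

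## Consequences

### Number of tasks

Say that $G$ **separates** $f$ and $g$ if $Z_G(f)\ne Z_G(g)$.

**Corollary 6.** *Fix $f,g\in\mathcal F$ and $\delta\in(0,1)$, and let $n\le D^{1-\delta}$. Some diagram separates $f$ and $g$ unless $g(y|z)\equiv f(y|Oz)$ for an orthogonal $O$. If no separating diagram has at most $n$ vertices, then $P_f=P_g$. Otherwise, the least number of tasks that distinguishes $f$ from $g$, with both error probabilities at most $1/4$, is*
$$\Theta\Big(\max\Big\{1,\ \min_{G\text{ separating},\ v(G)\le n}\frac{D^{e(G)}}{n^{v(G)}}\Big\}\Big),$$
*with constants depending on $f,g,\delta$.*

*Proof.* The first fundamental theorem (Weyl 1939) says that $O(R)$-invariant tensors are spanned by pairings of indices. So the $Z_G$ generate the invariant polynomials of the Hermite tensors. Invariant polynomials separate the orbits of a compact group. If all $Z_G$ agree, then for each $m$ a nonempty compact set of orthogonal maps matches the tensors of order at most $m$. These sets are nested, and any map in their intersection carries $f$ to $g$.

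The Hermite coefficients of the probability of the labels given the inputs are $\mathbb E_W W^{\otimes\sum_i j_i}\bigotimes_{i\le n}\Lambda^f_{j_i}(y_i)$. Since $WO$ has the same law as $W$, they depend only on the invariant part of the tensor product. That part is determined by diagrams with at most $n$ vertices, which proves the second assertion.

Let $G_0$ be a separating diagram with fewest vertices, and let $n\ge v(G_0)$. Choose $k\ge e(G_0)$ with $1-\delta(k+1)\le-e(G_0)$. Diagrams with more than $k$ edges have $N_G\le n(n/D)^{k+1}\le N_{G_0}$. So the largest $N_G$ over separating diagrams, say $N^*$, is attained in a fixed finite set.

Claim 1 and Chebyshev's inequality give a test with $O(1+1/N^*)$ tasks. Theorem 4 gives $J\le CN^*$, and Pinsker's inequality gives the lower bound. □

Theorem 5 also gives exact error probabilities. Under its assumptions, if $U\rho^2\to s^2$, the minimax error probability for testing $f$ against $g$ tends to $\Pr(N(0,1)>s/2)$.

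### Minimax estimation

For $\mathcal F'\subseteq\mathcal F$ and a pseudometric $d$, let
$$\omega(t)=\sup\{d(f,g):f,g\in\mathcal F',\ |\mu(f)-\mu(g)|\le t\}.$$
This is a modulus of continuity in the sense of (Donoho and Liu 1991). The **minimax error** is the infimum of the radii $r$ such that some estimator is within $r$ of $f$ with probability at least $3/4$, for all $f\in\mathcal F'$ and all frames.

**Corollary 7.** *Let $n\le D^{1-\delta}$ and $U\le D^A$, with $k$ as in Theorem 5. The minimax error lies between $\omega(c)/2$ and $\omega(C)$. The diagram estimator attains the upper bound.*

*Proof.* We have $|\mu(\hat f)-\mu(f)|\le2|S-\mu(f)|+1$. By Claim 1, this is at most $C$ with probability $3/4$. Conversely, if $|\mu(f)-\mu(g)|\le c$, Theorem 4 gives $\mathrm{TV}(\mathbb P_f,\mathbb P_g)<1/2$. No estimator then achieves a radius below $d(f,g)/2$ at both. □

### The ReLU network

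Let $f_V(\cdot|z)=\mathrm{softmax}(V[z]_+)$, where $V\in\mathbb R^{E\times R}$ is normalized to have zero column sums. This is the two-layer TSRL network with softmax outputs. The range below includes $E=30$ and $R=100$, the number of candidates and the width used by (Kar et al. 2018).

**Corollary 8.** *Suppose $E/2+2<R<E(E+1)/6$. Almost every $V_0$ is the center of a ball on which the minimax error for $V$, in Frobenius norm, is*
$$\Theta\Big(\min\Big\{1,\ \frac Dn\cdot\frac1{\sqrt{nU}}\Big\}\Big)$$
*for $3\le n\le D^{1-\delta}$ and $U\le D^A$. The constants may depend on $V_0$.*

*Proof.* Let $m=E-1$. The invariants are smooth functions of $V$, which ranges over a space of dimension $mR$. We bound $\omega$ and apply Corollary 7.

*Lower bound.* Since $\sum_yf_V(y|z)=1$, the invariants with at most one edge are determined by $m$ frequencies, $m$ traces of $\Lambda_2$, and $m(m+1)/2$ inner products of $\Lambda_1$. This is fewer than $mR$ numbers. By the Borsuk–Ulam theorem, every sphere around $V_0$ has antipodal points $V,V'$ at which they all agree. All other diagrams have $N_G\le n^3/D^2$. So
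$$|\mu(f_V)-\mu(f_{V'})|^2\le CUn^3D^{-2}\|V-V'\|^2.$$

*Upper bound.* Paths with three vertices have $N_G\asymp n^3/D^2$. It suffices to show that their invariants have an injective differential at almost every $V_0$. With $V_y$ denoting row $y$, as $V\to0$,
$$\Lambda_1(y)=\frac{V_y}{2E}+O(\|V\|^2),\qquad \Lambda_2(y)=\frac{\mathrm{diag}(V_y)}{E\sqrt{2\pi}}+O(\|V\|^2).$$
The leading Taylor term of the path invariants is therefore a nonzero multiple of $\sum_{j\le R}v_j^{\otimes3}$, where the $v_j$ are the columns of $V$.

By (Alexander and Hirschowitz 1995), the differential of this cubic map has generic rank $\min\{mR,\binom{m+2}3\}$, unless $(m,R)=(5,7)$. Our hypothesis gives $mR<\binom{m+2}3$, which excludes the exception. So for almost every $V$, some maximal Jacobian minor of the path invariants is nonzero at $tV$ for small $t>0$.

This minor is analytic in $t>0$, because the substitution $z\mapsto z/t$ moves all dependence on $t$ into the Gaussian density and polynomial factors. It therefore has at most countably many zeros on the ray. Fubini's theorem finishes the proof. □

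With known frames the problem is multinomial logistic regression, with error of order $1/\sqrt{nU}$. Not knowing them costs a factor of order $D/n$.

### General representations

Our last result is an upper bound that needs neither orthonormal representations nor a correctly specified shared classifier. Let task $u$ have Gaussian inputs, its own $f_u\in\mathcal F$, and any $W_u\in\mathbb R^{D\times R}$ with $\|W_u\|_{\rm op}\le1$. Score a classifier by its task-averaged risk with the best representations:
$$\mathcal E(g)=\frac1U\sum_u\ \inf_{\|W\|_{\rm op}\le1}\mathbb E_u\big[-\log g(y|W^\top x)\big].$$

**Proposition 9.** *For each $\epsilon>0$ there are $n_0$ and $A$, depending only on $\epsilon,R,E,L$, with the following property. If $n\ge n_0$ and $U\ge D^A$, then for any nonempty $\mathcal F'\subseteq\mathcal F$ some learner returns $\hat g\in\mathcal F'$ with $\mathcal E(\hat g)\le\inf_{\mathcal F'}\mathcal E+\epsilon$, with probability at least $3/4$.*

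*Proof.* By polar decomposition, task $u$ is generated by a frame and some $\phi_u\in\mathcal F$. Its term in $\mathcal E(g)$ is a function $r(g,\phi_u)$ that does not depend on $D\ge2R$. The class $\mathcal F$ is compact under locally uniform convergence. The function $r$ is continuous, and invariant under orthogonal maps in its second argument.

The $Z_G$ separate orbits, by Corollary 6. The Stone–Weierstrass theorem therefore approximates $r$ within $\epsilon/4$ by a finite sum $\sum_\Gamma a_\Gamma(g)Z_\Gamma(\phi)$, over possibly disconnected graphs, with bounded $a_\Gamma$. A product of kernels $K_G$ on disjoint examples estimates $Z_\Gamma(\phi_u)$ without bias and with variance $D^{O(1)}$. Averaging over tasks estimates $\mathcal E$ uniformly within $\epsilon/3$, with probability $3/4$. Minimize this estimate to within $\epsilon/3$. □

## Conclusion

In the Gaussian model, the classifier can be learned to any fixed accuracy from polynomially many tasks of constant size. For orthonormal representations and $n\le D^{1-\delta}$, graph invariants describe exactly what a polynomially growing number of tasks reveals.

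Small tasks can teach the classifier, but they gain little from it themselves. With a Haar frame, even a learner who knows $f$ improves on the log loss of the label frequencies by only $\Phi_{n+1}(f,f)-\Phi_n(f,f)=O(n/D)$.

We leave open the equivalence for $n\ge D^{1-o(1)}$, non-Gaussian inputs, and the dependence of the constants on $R$ and $E$.

## Appendix

### Three tools

Consider frames $W^0,\dots,W^s$. An **overlap** is an inner product of columns of two different frames, and $q$ lists all overlaps. Polynomials in $q$ will have coefficients independent of $n$ and $D$.

**(A) Gaussian averages.** Let $|\chi(z)|\le C(1+|z|)$. The average $\Psi(q)=\mathbb E_x\chi(W^{0\top}x,\dots,W^{s\top}x)$ depends only on $q$ and is bounded. Near $q=0$ it has bounded derivatives of each order, as one sees by differentiating the Gaussian density. Hence, for all $q$, it equals its Taylor polynomial of degree less than $M$ up to $O(|q|^M)$.

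**(B) Integration by parts.** Let $w$ be column $j$ of a Haar frame $W$, and let $w'$ be a fixed unit vector. Let $X$ differentiate in $W$ along the rotation generated by $w'w^\top-ww'^\top$. For Lipschitz $F$,
$$(D-1)\,\mathbb E[\langle w',w\rangle F]=\mathbb E[XF].\tag{3}$$
To prove this, let $\partial_{\alpha\beta}$ differentiate along rotation in a coordinate plane. These operators are antisymmetric for Haar measure. Also $X=\sum_{\alpha<\beta}(\partial_{\alpha\beta}\langle w',w\rangle)\partial_{\alpha\beta}$ and $\sum_{\alpha<\beta}\partial_{\alpha\beta}^2w=-(D-1)w$. These facts give (3).

For a fixed vector $x$,
$$X(W^\top x)=\mathbf e_j\langle w',x\rangle-(W^\top w')\langle w,x\rangle.\tag{4}$$
So if $w'$ is a column of another frame, $X$ maps polynomials in $q$ to polynomials in $q$.

**(C) Cumulants.** Let some frames be fixed and the rest independent Haar. For polynomials $F_1,\dots,F_m$ in $q$ and every $M$, the joint cumulant satisfies
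$$\kappa(F_1,\dots,F_m)=\sum_{m-1\le i<M}D^{-i}Q_i+O(D^{-M}),$$
where the $Q_i$ are polynomials in the overlaps of the fixed frames.

We induct on $M$, the case $M=0$ being boundedness. We may assume that $F_1$ is a monomial. If it involves only fixed frames, the cumulant is $F_1$ for $m=1$ and zero otherwise. If not, write $F_1=\langle w',w\rangle F$ with $w$ random. Apply (3) to $F\exp(\sum_{j\ge2}t_jF_j)$, divide by $\mathbb E\exp(\sum_{j\ge2} t_jF_j)$, and differentiate once in each $t_j$ at zero. This gives
$$(D-1)\kappa(F_1,\dots,F_m)=\kappa(XF,F_2,\dots,F_m)+\sum_{j\ge2}\kappa\big(F\,XF_j,(F_i)_{i\ne1,j}\big).$$
Dividing by $D-1$ completes the induction.

### Proof of Lemma 2

Here we allow $n=0$, and put $\theta=(n+1)/D$. Let $W^0$ be the true frame. Given the data, draw **replicas** $W^1,W^2,\dots$ independently with density $\prod_{i\le n}\ell_i/\mathcal L_n$. Write $\langle\cdot\rangle_n$ for the average over replicas, and $\nu_n=\mathbb E\langle\cdot\rangle_n$. Put
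$$1+\eta_n=\mathcal L_n/\mathcal L_{n-1}=\langle\ell_n\rangle_{n-1}.$$
For a function $F$ involving $s$ replicas,
$$\langle F\rangle_n=(1+\eta_n)^{-s}\Big\langle F\prod_{a=1}^s\ell_n(W^a)\Big\rangle_{n-1}.\tag{5}$$

*Step 1: moment bounds.* Under $\nu_{n-1}$, the input $x_n$ is independent of all frames. We have $\ell_n\le C$ and $1/\ell_n(W)\le e^{L(1+|W^\top x_n|)}$. By Jensen's inequality, $1+\eta_n$ has bounded positive and negative moments of each order. By (5), each $|W^{a\top}x_n|$ has bounded moments under $\nu_n$.

Let $w$ be a column of $W^a$ with $a\ge1$, and let $w'$ be a column of another frame. For a polynomial $F$ in $q$, equation (3) and exchangeability of the examples give
$$(D-1)\,\nu_n(\langle w',w\rangle F)=\nu_n(XF)+n\,\nu_n\big(F\,X\log\ell_n(W^a)\big).\tag{6}$$
The last term is absent when $n=0$. By (4), $X\log\ell_n$ has bounded moments.

Take $F=\langle w',w\rangle^{2m-1}$, and let $\beta$ be the $L^{2m}(\nu_n)$ norm of $\langle w',w\rangle$. Hölder's inequality gives $(D-1)\beta^2\le C+Cn\beta$. So $q=O(\theta^{1/2})$ in every $L^m(\nu_n)$.

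Next, $\mathbb E\eta_n^{2m}=\nu_{n-1}(\Psi)$, where
$$\Psi(q)=\mathbb E_x\sum_yf(y|W^{0\top}x)\prod_{a=1}^{2m}\big(\tilde g(y|W^{a\top}x)-1\big).$$
This vanishes whenever all overlaps of one replica vanish. Every monomial in its Taylor series therefore involves all $2m$ replicas, and has degree at least $m$. By (A), $|\Psi|\le C|q|^m$. Hence $\eta_n=O(\theta^{1/4})$ in every $L^m$.

*Step 2: recursion.* We claim that for every $M$ and every polynomial $F$ in $q$,
$$\nu_n(F)=\pi(n/D,1/D)+O(\theta^M),\tag{7}$$
where $\pi$ is a polynomial of bounded degree with bounded coefficients, independent of $n$ and $D$. This is trivial for $M=0$. Assume it for $M$, and consider a nonconstant monomial, written as on the left of (6).

Rewrite the last expectation in (6) using (5). Replace $(1+\eta_n)^{-s}$ by its Taylor polynomial of degree less than $4M$. By Step 1, the error is $O(\theta^M)$. Express the powers of $\eta_n$ using additional replicas. Then integrate out $(x_n,y_n)$, using (4) and tool (A) at order $2M$. The expectation becomes $\nu_{n-1}(F')+O(\theta^M)$, for a polynomial $F'$ with bounded coefficients.

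The induction hypothesis now applies to $\nu_n(XF)$ and $\nu_{n-1}(F')$. In (6), their multipliers $1/(D-1)$ and $n/(D-1)$ are $O(\theta)$. Expanding $1/(D-1)$ in powers of $1/D$ proves (7) for $M+1$.

*Step 3: summation.* The same Taylor expansion and (7) give
$$\Phi_n-\Phi_{n-1}=\mathbb E\log(1+\eta_n)=\pi(n/D,1/D)+O(\theta^{k+1}),$$
where we may take $\pi$ of total degree at most $k$. Its constant term is zero by Step 1, so the increment is $O(n/D)$. Summing over $n$, the coefficient of $D^{-e}$ becomes a polynomial in $n$ of degree at most $e+1$ that vanishes at zero. This is the stated form. The coefficients do not depend on $k$, because the asymptotics for fixed $n$ determine them. □

### Proof of Lemma 3

*Step 1: reduction to integer moments.* For independent Haar frames, put
$$\psi_r=\mathbb E_x\sum_y\prod_{a=0}^r\phi_a(y|W^{a\top}x),\qquad \phi_0=f,\quad\phi_1=\dots=\phi_r=\tilde g.$$
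Then $M_r(n):=\mathbb E\mathcal L_n^r=\mathbb E\psi_r^n$. For fixed $n$ and $r$, this has an asymptotic expansion in powers of $1/D$, by (A) and (C). Let $\Theta_r$ be the coefficient of $D^{-e}$ in the $v$th cumulant of $\psi_r$.

For fixed $n$, the preceding proof gives $\mathcal L_n-1=O(D^{-1/4})$ in every $L^m$, and bounded negative moments for $\mathcal L_n$. Put $m_j=\mathbb E(\mathcal L_n-1)^j$. Up to $O(D^{-e-1})$,
$$M_r(n)=\sum_{j=0}^{4e+3}\binom rjm_j,\qquad \Phi_n=\sum_{j=1}^{4e+3}\frac{(-1)^{j-1}}jm_j .$$
Through order $D^{-e}$, therefore, $M_r(n)$ is a polynomial in $r$. At $r=0$ it has value 1 and derivative $\Phi_n$.

The $v$th cumulant is a polynomial in $M_r(1),\dots,M_r(v)$. Linearizing the formal series $\log\sum_nM_r(n)t^n/n!$ shows that its derivative at $r=0$ is $\sum_n(-1)^{v-n}\binom vn\Phi_n$. So $\Theta_r$ is a polynomial in $r$ of degree at most $v(4e+3)$, and by Lemma 2 its derivative at zero is $\gamma_{v,e}$. Lagrange interpolation gives universal constants $\lambda_r$ with
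$$\gamma_{v,e}=\sum_{r=0}^{v(4e+3)}\lambda_r\Theta_r,\qquad\sum_r r\lambda_r=1.\tag{8}$$
Here $\Theta_0=0$, since $\psi_0=1$.

*Step 2: dependence on one replica.* To compute $\Theta_r$, we may replace $\psi_r$ by its Taylor polynomial of degree $2e+1$. By the heat equation for the Gaussian density, this polynomial is a truncation of
$$\sum_y\exp\Big(\sum_{a<b}\nabla_a^\top W^{a\top}W^b\nabla_b\Big)\prod_a\bar\phi_a(y|\zeta_a)\Big|_{\zeta=0},\tag{9}$$
where $\bar\phi(y|\zeta)=\mathbb E\phi(y|\zeta+z)$ and $\nabla^j\bar\phi(y|0)=\Lambda^\phi_j(y)$.

Regard the symmetric tensors of $\phi_0,\dots,\phi_r$ as independent variables. Then $\Theta_r\in\bigotimes_a\mathcal P_a$, where $\mathcal P_a$ is the polynomial ring in the tensors of $\phi_a$. Let $\mathcal A_a$ and $\mathcal A_a^<$ be the subalgebras generated by $Z(\phi_a)$ and $Z^<(\phi_a)$. We claim that for each $a$,
$$\Theta_r\in\mathcal A_a\otimes\bigotimes_{b\ne a}\mathcal P_b.\tag{10}$$

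Write $W=W^a$. Each term of (9) has the form
$$\tau=Q\cdot\Lambda_j^{\phi_a}(y)[W^\top w_1,\dots,W^\top w_j].$$
Here the $w_i$ are columns of other frames, and $Q$ is a polynomial in the other overlaps and tensors. View $\tau$ as a vertex labelled $y$ with $j$ half-edges. By multilinearity it suffices to treat $\kappa(\tau_1,\dots,\tau_v)$, which we expand in three stages.

1. Condition on the other frames. The law of total cumulance (Brillinger 1969) gives a sum over partitions of the vertices into $t$ groups, $1\le t\le v$. Each summand is the joint cumulant of the $t$ conditional cumulants of the groups.
2. Expand each conditional cumulant by the formula for cumulants of products (Leonov and Shiryaev 1959). It is a sum over partitions of the group's half-edges into blocks that connect the group. Each block contributes the conditional cumulant tensor of its vectors $W^\top w_i$.
3. That tensor is $O(R)$-invariant. It vanishes for a block of odd size. For a block of size $2h$ it is a linear combination of pairings. By (C), the coefficients can be chosen to have expansions starting at order $D^{-(2h-1)}$, with terms polynomial in the other overlaps.

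A choice of pairings gives a multigraph $\Gamma$ on the $v$ vertices. The resulting term is $Z_\Gamma(\phi_a)$ times a scalar that does not involve $\phi_a$. Applying (C) to the outer cumulant shows that this scalar has an expansion starting no earlier than order $D^{-e'}$, where
$$e'=(t-1)+\sum_{\rm blocks}(2h-1).$$

Add $h-1$ edges to join the $h$ pairs of each block, and $t-1$ edges to join the groups. This gives a connected graph containing $\Gamma$, with $v$ vertices and $e'$ edges. Only terms with $e'\le e$ contribute to $\Theta_r$. For these, every component of $\Gamma$ belongs to $\mathcal D(v,e)$. This proves (10).

*Step 3: the leading terms.* Take $a=0$ in Step 2. Let $\Theta_r^{\rm top}$ collect the terms in which $\Gamma$ has exactly $e$ edges. All other terms lie in $\mathcal A_0^<\otimes\bigotimes_{b\ge1}\mathcal P_b$.

A term of $\Theta_r^{\rm top}$ has no added edges. So there is one group, every block is a pair, and $\Gamma$ is connected. A pair contributes the covariance $\langle w_i,w_j\rangle I_R/D$. Taking the coefficient of $D^{-e}$ sets the remaining overlaps to zero. With those overlaps zero, (9) becomes
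$$\sum_{y,j}\frac1{j!}\big\langle\Lambda_j^{\phi_0}(y),B^{\otimes j}\Lambda_j^\chi(y)\big\rangle,$$
where $B=W^{0\top}[W^1\cdots W^r]$ and $\chi(y|z^1,\dots,z^r)=\prod_{a\ge1}\phi_a(y|z^a)$ is a function on $\mathbb R^{rR}$. A diagram $G$ arises from $v!\prod_ad_a!/|\mathrm{Aut}\,G|$ choices of labels, degrees and pairings. Hence
$$\Theta_r^{\rm top}=v!\sum_{v(G)=v,\ e(G)=e}\frac{Z_G(\phi_0)Z_G(\chi)}{|\mathrm{Aut}\,G|}.$$

Splitting each edge index among the $r$ copies of $\mathbb R^R$ gives
$$Z_G(\chi)=\sum\prod_{a=1}^rZ_{G_a}(\phi_a).\tag{11}$$
The sum is over assignments of the edges to $1,\dots,r$, and $G_a$ is the spanning subgraph assigned to $a$. So $\Theta_r^{\rm top}$ also satisfies (10). Intersecting the tensor product subspaces, one for each $a$, yields
$$\Theta_r-\Theta_r^{\rm top}\in\mathcal A_0^<\otimes\mathcal A_1\otimes\dots\otimes\mathcal A_r .$$

Finally, substitute $\phi_0=f$ and $\phi_a=\tilde g$ for $a\ge1$. The difference above becomes a polynomial in $Z^<(f)$ and $Z(\tilde g)$. Since $\Lambda_0^{\tilde g}=1$, the $r$ constant assignments in (11) contribute $rZ_G(\tilde g)$. All other assignments contribute polynomials in $Z^<(\tilde g)$. Equation (8) now gives the lemma. □
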